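# List Decoding and Denoising of Arbitrary User Means under Non-isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with a few noisy samples can estimate its mean much better if users with similar means can be found. We consider $n$ users, where user $i$ holds $m$ samples from $N(\mu_i,\Sigma_i)$ in $\mathbb R^d$. The means are arbitrary. The covariances are unknown, vary across users, and are only assumed to satisfy $\Sigma_i\preceq\eta^2I$. We seek a short list with a point near every ball of radius $r$ that contains an $\alpha$ fraction of the means. For unrestricted means, previous polynomial-time algorithms have error polynomial in $1/\alpha$, even under spherical noise. We give a polynomial-time algorithm with error $O(r+\eta\sqrt{\log(1/\alpha)/m})$ for every $m\ge4$. Two samples per user suffice at the cost of a factor $\log^\gamma(1/\alpha)$, for any fixed $\gamma>0$. With one sample the problem is hard for statistical query algorithms, but our guarantee still holds if the covariances are known. We then estimate the individual means in polynomial time with mean squared error $O(\mathrm{OPT}_k+\eta^2\log(k)/m)$ for $m\ge4$, where $\mathrm{OPT}_k$ is the $k$-means cost of the noiseless means. The second term is optimal even for spherical noise.

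## 1 Introduction

We study how to find groups of similar users when each user supplies very little data. In federated learning and meta-learning, a population may contain a few tight groups among many users who belong to no group. We would like to locate the groups, and use them to improve each user's estimate, without modeling the rest of the population.

For example, suppose that $\alpha n$ users each report one sample from $N(\mu,I)$, and that the others have arbitrary means and covariances $\Sigma_i\preceq I$. A user with $\Sigma_i=0$ can report any point, so this problem contains list-decodable mean estimation. Error $O(\sqrt{\log(1/\alpha)})$ is statistically attainable, but statistical query algorithms need complexity $d^{\Omega(q)}$ to reach error of order $\alpha^{-1/q}$ (Diakonikolas, Kane and Stewart, 2018). In contrast, polylogarithmic separation suffices in polynomial time when *all* the means come from a finite mixture and the noise law is known (Liu and Li, 2022). These results leave a question:

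> Can a group of mass $\alpha$ be located with error $\mathrm{polylog}(1/\alpha)$ in polynomial time when the other means are unrestricted?

To our knowledge, this was open even when $\Sigma_i=I$ for every user, which is mean-shift contamination with a majority of outliers.

We answer it using an idea from the work of Duchi, Feldman, Hu and Talwar (2022) on subspace recovery. Two independent samples $x_1,x_2$ with mean $\mu$ satisfy $\mathbb E[x_1x_2^{\mathsf T}]=\mu\mu^{\mathsf T}$, whatever the noise covariance. Each user thus contributes a positive semidefinite term, and no user can cancel another. For Gaussian noise, this is the quadratic case of an identity that holds in every degree. Define
$$w=\tfrac{1+\mathrm i}{2}\,x_1+\tfrac{1-\mathrm i}{2}\,x_2 .\tag{1}$$
Then $\mathrm{Re}(ww^{\mathsf T})=(x_1x_2^{\mathsf T}+x_2x_1^{\mathsf T})/2$, and $\mathbb E f(w)=f(\mu)$ for every polynomial $f$. We can therefore apply their weighted estimator to polynomial features of the means. We do so repeatedly, learning the features and the weights together.

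### 1.1 Our contributions

**List Decoding.** With $\mathrm{poly}(d/\alpha)$ users and time, we output $O(1/\alpha)$ points. Every ball of radius $r$ containing $\alpha n$ means has its center within
$$\kappa\cdot\Big(r+\eta\sqrt{\log(1/\alpha)/m}\Big)$$
of one of them (Theorem 3.1). Here $\kappa=O(1)$ for $m\ge4$, and $\kappa=O(\log^\gamma(1/\alpha))$ for $m\in\{2,3\}$ and any fixed $\gamma>0$. We assume no separation, no bound on the means, and no bound on the number of distinct means or covariances. With known covariances, one sample gives $\kappa=O(1)$ (Corollary 3.2).

**Individual Means: Upper and Lower Bounds.** Let $r_i(\alpha)$ be the radius of the smallest ball around $\mu_i$ that contains $\alpha n$ means. For $m\ge4$, one polynomial-time estimator satisfies
$$\mathbb E\|\hat\mu_i-\mu_i\|^2=O\big(r_i(\alpha)^2+\eta^2\log(1/\alpha)/m\big)$$
for every user $i$ and every $\alpha\le1/2$ with $n\ge\mathrm{poly}(d/\alpha)$ (Theorem 4.1). This implies the $k$-means guarantee in the abstract (Corollary 4.2), whose noise term is optimal (Theorem 4.3).

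**Limitations.** Our exponents and constants are very large, and we have not optimized them. The proofs need Gaussian noise and a known bound $\eta$. We do not know whether the factor $\log^\gamma(1/\alpha)$ can be removed for $m\in\{2,3\}$.

### 1.2 Related Work

Charikar, Steinhardt and Valiant (2017) introduced list-decodable mean estimation. Diakonikolas, Kane and Stewart (2018) and Kothari, Steinhardt and Steurer (2018) obtain error $\alpha^{-\gamma}$ in polynomial time and polylogarithmic error in quasi-polynomial time. These are the best earlier guarantees we know for unrestricted means. They tolerate adversarial data, which we do not. For mean-shift contamination, Diakonikolas, Iakovidis, Kane and Pittas (2025) give an efficient algorithm when the outliers are a minority.

We take two ideas from Liu and Li (2022): working with differences of points, and compressing tensor powers one factor at a time. Diakonikolas and Kane (2024) develop the second idea further. Both papers use a known noise law and bound the dimension of each projection by the number of components. Our main technical contribution is a compression step that needs neither. Among recent papers on Gaussian mixtures, Do and Dao (2026) study polynomial-time density estimation, and Carpentier and Verzelen (2026) prove low-degree lower bounds on the sample size needed for clustering.

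Kong et al. (2020) and Jain et al. (2023) use cross-products for regression with heterogeneous batches, both to find subspaces and to compare users. Jain et al. allow infinitely many subpopulations, using some batches of size $\tilde\Omega(\alpha^{-1/2})$. Our final step, which averages the users that resemble a random anchor, follows theirs.

Unbiased estimation through imaginary noise is known in the measurement error literature (Stefanski, Novick and Devanarayan, 2005), and identity (1) belongs to that line. Estimating individual means is the subject of empirical Bayes. Saha and Guntuboyina (2020) analyze the multivariate maximum likelihood approach, which is not known to run in time polynomial in $d$.

### 1.3 Paper Organization

Section 2 gives the model and standard tools. Section 3 treats list decoding, and Section 4 treats individual means. The longer proofs appear in the appendices.

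## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of all entries of a real or complex array, and $\|\cdot\|_{\rm op}$ for the spectral norm. The transpose $\mathsf T$ does not conjugate, whereas $*$ does. Polynomials in a complex vector do not involve its conjugate. Running times count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives.

**Model.** The parameters $\mu_i$ and $\Sigma_i\preceq\eta^2I$ are fixed, and all samples $x_{ij}\sim N(\mu_i,\Sigma_i)$ are independent. If $m\in\{2,3\}$, we keep two samples per user (the *two-sample case*). If $m\ge4$, we average four groups of $\lfloor m/4\rfloor$ samples (the *four-sample case*). From now on, $x_{ij}$ and $\Sigma_i$ refer to the resulting samples, so $\Sigma_i\preceq\sigma^2I$ with $\sigma^2=7\eta^2/m$.

**Complex Gaussians.** For a real matrix $S\succeq0$, let $CN(S)$ be the law of $(S/2)^{1/2}(g+\mathrm ig')$, where $g,g'$ are independent standard Gaussians. Applying (1) to two samples of user $i$ gives $\mu_i+\zeta$ with $\zeta\sim CN(\Sigma_i)$.

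The law $CN(S)$ is invariant under multiplication by $e^{\mathrm i\theta}$. Homogeneous polynomials of different degrees in $\zeta\sim CN(S)$ are therefore orthogonal. In particular,
$$\mathbb Ef(\nu+\zeta)=f(\nu)\quad\text{for every polynomial }f.\tag{2}$$
By Wick's formula, $\mathbb E[\zeta^{\otimes q}(\zeta^{\otimes q})^*]$ is $S^{\otimes q}$ times a sum of $q!$ permutation matrices. So every matrix $V$ with $d^q$ columns satisfies
$$\mathbb E\|V\zeta^{\otimes q}\|^2\le q!\,\|S\|_{\rm op}^q\|V\|^2.\tag{3}$$

**Gaussian inequalities.** Let $g$ be a real standard Gaussian vector. If $f$ is $L$-Lipschitz, then for every real $q$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5),
$$\mathbb Ee^{q(f(g)-\mathbb Ef(g))}\le e^{q^2L^2/2}.\tag{4}$$
If $f$ is a polynomial of degree at most $q$ and $\rho\ge2$, then hypercontractivity (O'Donnell, 2014, Chapters 9 and 11) gives
$$(\mathbb E\|f(g)\|^\rho)^{1/\rho}\le\rho^{q/2}(\mathbb E\|f(g)\|^2)^{1/2}.\tag{5}$$
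The vector-valued case follows from the scalar case by Minkowski's inequality.

**Principal components without a gap.** The next lemma bounds what is lost by keeping only the leading eigenvectors.

**Lemma 2.1.** *Let $\tilde M\succeq0$, and let $\hat M$ be symmetric with $\|\hat M-\tilde M\|_{\rm op}\le\epsilon$. Every unit vector $v$ orthogonal to the top $D'$ eigenvectors of $\hat M$ satisfies $v^{\mathsf T}\tilde Mv\le \mathrm{tr}(\tilde M)/(D'+1)+2\epsilon$.*

*Proof.* By Weyl's inequality, $v^{\mathsf T}\tilde Mv\le\lambda_{D'+1}(\hat M)+\epsilon\le\lambda_{D'+1}(\tilde M)+2\epsilon$. ∎

## 3 List Decoding

Fix $\gamma\in(0,1]$. Constants $C$ and constants in $O(\cdot)$ are absolute when $m\ge4$, and depend only on $\gamma$ when $m\in\{2,3\}$. Put $\kappa(\alpha)=C$ in the first case and $\kappa(\alpha)=C\log^\gamma(1/\alpha)$ in the second.

**Theorem 3.1.** *Let $m\ge2$, $r\ge0$, $\alpha,\delta\in(0,1/2]$ and $n\ge(d/\alpha\delta)^C$. Given these parameters and $\eta$, an algorithm reads $\mathrm{poly}(d/\alpha\delta)$ uniformly chosen users, runs in time $\mathrm{poly}(md/\alpha\delta)$, and outputs at most $6/\alpha$ points. With probability at least $1-\delta$, every closed ball of radius $r$ that contains at least $\alpha n$ of the means has its center within*
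$$\kappa(\alpha)\Big(r+\eta\sqrt{\log(1/\alpha)/m}\Big)$$
*of an output point.*

**Corollary 3.2.** *If the covariances are known, Theorem 3.1 holds for $m=1$ with $\kappa(\alpha)=O(1)$.*

*Proof.* We use the standard splitting of a Gaussian sample. Given $x\sim N(\mu_i,\Sigma_i)$, draw independent $g_1,\dots,g_4\sim N(0,4\Sigma_i)$ with average $\bar g$. The four vectors $x+g_j-\bar g$ are independent samples from $N(\mu_i,4\Sigma_i)$. ∎

To prove Theorem 3.1, we learn a weight on pairs of users. Pairs with nearby means keep inverse-polynomial weight. In every direction, the pairs that are far apart along that direction receive much less weight in total.

### 3.1 Normalization

Let $K=2400$ in the four-sample case and $K=2400/\gamma$ in the two-sample case. Set
$$t=\lceil K+\log(1/\alpha)\rceil,\qquad D_0=e^{Kt},\qquad\Lambda=\log(120t\sqrt K).$$
Then $\alpha\ge e^{-t}$ and $D_0=\mathrm{poly}(1/\alpha)$. Since $t\ge K\ge2400$, we freely bound factors such as $4Kt^2$ by $e^t$. Define
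$$(j_0,B)=\begin{cases}(t,\ e^K)&\text{with four samples,}\\ \big(\min\{t,\lfloor Kt/(40\Lambda)\rfloor\},\ e^Kt^\gamma\big)&\text{with two samples.}\end{cases}$$
In both cases $j_0\ge1$. If $j_0<t$, then $j_0\ge Kt/(80\Lambda)$ and $\log B\ge2400\Lambda/K$. Hence
$$B^{j_0}\ge e^{30t}\quad\text{whenever }j_0<t.\tag{6}$$

Divide all data by $2r+\sigma\sqrt{2t}$. The radius is now at most $1/2$, and $\Sigma_i\preceq I/(2t)$. It suffices to achieve error $O(B)$ for balls of radius $1/2$.

A *random user* $a$ is a uniform index together with fresh samples from its distribution. Appendix E removes the need for fresh samples. Let $w_a$ be given by (1). A *random pair* consists of two independent random users $a,b$, for which we write
$$\nu=\mu_b-\mu_a,\qquad w=w_b-w_a=\nu+\zeta.$$
Given the indices, $\zeta\sim CN(S)$ with $S\preceq I/t$. In the four-sample case, the remaining samples give a conditionally independent copy $w'$ of $w$.

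### 3.2 Filters

**Definition 3.1.** For $R\ge1$, let $J_R(w)=[\,w\ \ RI_d\,]\in\mathbb C^{d\times(d+1)}$. A *block* is a map $L(w)=G\,J_R(w)^{\otimes p}$, where $G$ is a real matrix with $d^p$ columns. Its *slope* is $p/R$. A *filter* is a vector $h=(1,L_1,L_2,\dots)$ listing the constant $1$ and the entries of finitely many blocks. Its *weight* is $\varphi(w)=\|h(w)\|^{-2}\in(0,1]$.

A block lists every way to insert $w$ into some of the $p$ slots of $G$, with a factor $R$ for each open slot. Including these partial evaluations makes the weight stable under noise, with no dependence on $d$. The following lemma is proved in Appendix A.

**Lemma 3.3.** *Let $h$ be a filter with slopes at most $T\le2t$. Let $\nu\in\mathbb R^d$ and $\zeta\sim CN(S)$ with $S\preceq I/t$. Write $h(\nu+\zeta)=\sum_{q\ge0}h_q(\zeta)$ with $h_q$ homogeneous of degree $q$, and let $X=\log\|h(\nu+\zeta)\|$. Then:*

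*(a) $\log\|h\|$ is $T$-Lipschitz on $\mathbb C^d$.*

*(b) $\mathbb E\|h_q(\zeta)\|^2\le\frac{(T^2/t)^q}{q!}\|h(\nu)\|^2$, and $\mathbb E\|h(\nu+\zeta)\|^2\le e^{4t}\|h(\nu)\|^2$.*

*(c) $\mathbb Ee^{q(X-\mathbb EX)}\le e^{q^2t}$ for every real $q$.*

*(d) $e^{-4t}\varphi(\nu)\le\mathbb E\varphi(\nu+\zeta)\le e^{4t}\varphi(\nu)$.*

### 3.3 Learning the Filter

A *feature map* of level $j$ and width $D$ is a real $D\times d^j$ matrix $F$ with orthonormal rows. We write $F(w)=Fw^{\otimes j}$ and associate two blocks with $F$.

The *cross block* has $G=D^{-3/5}\mathrm{vec}(F^{\mathsf T}F)^{\mathsf T}$, $p=2j$ and $R=D^{1/(40j)}$. Inserting $w$ into none, all, or the first half of the slots gives
$$\|L(0)\|=D^{-1/20},\qquad\|L(w)\|\ge D^{-3/5}\max\{|F(w)^{\mathsf T}F(w)|,\ \|F(w)\|\}.\tag{7}$$
The *plain block* has $G=D^{-1/2}F$, $p=j$ and $R=1$. It satisfies
$$\|L(0)\|=1,\qquad\|L(w)\|\ge D^{-1/2}\|F(w)\|.\tag{8}$$

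The cross block replaces a bound on the number of components. It barely changes $h(0)$, yet it forces $\varphi(\nu)\|F(\nu)\|^2\le D^{3/5}$ for real $\nu$. The weighted second moment of the features then has trace far below $D$, so $D^{3/4}$ directions capture it. Reducing the width by a power offsets the growth caused by the next tensor product.

**Compression steps.** A *cross step* or *plain step* first appends the corresponding block of $F$ to $h$. Using the updated filter, it averages a real symmetric matrix $Y$ over fresh random pairs. It then replaces $F$ by $PF$, where the rows of $P$ are the top $D'$ orthonormal eigenvectors of the average.

- In a cross step, $D'=\lfloor D^{3/4}\rfloor$. With four samples,
$$Y=\varphi(w')\,\mathrm{Re}\big(F(w)F(w)^{\mathsf T}\big).$$
With two samples, let $Q(w)=h(w)^{\mathsf T}h(w)$. If $|Q(w)|<\|h(w)\|^2/2$, set $Y=0$. Otherwise set
$$Y=\mathrm{Re}\big(F(w)F(w)^{\mathsf T}/Q(w)\big).$$
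- In a plain step, $D'=\lfloor D/2\rfloor$ and $Y=\varphi(w)\,\mathrm{Re}\big(F(w)F(w)^*\big)$.

With two samples, the weight and the features share their noise, so weighting by $\varphi(w)$ would break (2). The function $1/Q$ extends $\varphi$ analytically from $\mathbb R^d$ and avoids this problem.

**Algorithm.**

1. Start with $h=(1)$.
2. For $j=1,\dots,t$:
   - Set $F=I_d$ if $j=1$, and $F=F_{j-1}\otimes F_1$ otherwise.
   - While the width of $F$ exceeds $D_0$, perform a cross step if $j\le j_0$ and a plain step if $j>j_0$.
   - Call the result $F_j$.
3. Append the plain blocks of $F_t$ and $I_d$ to $h$.

All slopes are at most $2t$, and all widths are at most $\max\{d,D_0^2\}$. Every step at least halves the width. So level $1$ has at most $\log_2d$ steps, and each other level has at most $2Kt$.

We never write out the large tensors. Let $H=ww^*+R^2I$ and $A=FH^{\otimes j}F^{\mathsf T}$. A plain block has squared norm $D^{-1}\mathrm{tr}A$, and a cross block has squared norm $D^{-6/5}\mathrm{tr}(AA^{\mathsf T})$. Using $H=ww^{\mathsf T}+R^2I$ instead gives the contribution of the block to $Q(w)$. We compute $A$ by replaying the construction of $F$: tensor products of feature maps become tensor products of these matrices, and compression sends $A$ to $PAP^{\mathsf T}$. The vector $F(w)$ is computed in the same way. Every evaluation therefore takes time $\mathrm{poly}(d/\alpha)$.

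**Lemma 3.4.** *Consider a step of the algorithm at width $D$, and condition on all earlier steps. Let $F$ be the feature map before compression, and let $\varphi$ be the updated weight. With $\mathrm{poly}(D/\delta')$ pairs and probability at least $1-\delta'$, every real unit vector $v$ with $Pv=0$ satisfies*
$$\mathbb E\big[\varphi(\nu)(v^{\mathsf T}F(\nu))^2\big]\le\begin{cases}D^{-1/10}&\text{in a cross step,}\\4e^{4t}&\text{in a plain step.}\end{cases}$$

Plain steps are much less accurate. We use them only at levels where, by (6), a difference of size $B$ has been amplified enough to tolerate their error. Appendices B and C prove this lemma and its consequence below.

**Lemma 3.5.** *The final filter satisfies $\|h(0)\|^2\le e^t$. With $\mathrm{poly}(d/\alpha\delta)$ pairs and probability at least $1-\delta/4$, it also satisfies*
$$\mathbb E\big[\varphi(\nu)(|u^{\mathsf T}\nu|-B)_+^2\big]\le e^{-40t}\quad\text{for every unit vector }u\in\mathbb R^d.\tag{9}$$

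### 3.4 From the Filter to a List

A *trial* draws one random user $a$ as an anchor, followed by $\mathrm{poly}(d/\alpha)$ random users $b$. It returns
$$\hat c=\frac{\sum_b\varphi(w_b-w_a)\,\mathrm{Re}\,w_b}{\sum_b\varphi(w_b-w_a)}.$$

**Lemma 3.6.** *Suppose that the conclusions of Lemma 3.5 hold, and that at least $\alpha n$ means lie within $1/2$ of $c$. Then a trial satisfies $\|\hat c-c\|\le B+6$ with probability at least $\alpha/3$.*

We prove this in Appendix D. Theorem 3.1 follows by repeating the trial and merging nearby outputs (Appendix E).

## 4 Individual Means

We now use lists at several scales to estimate each user's mean. Recall that $r_i(\alpha)$ is the radius of the smallest closed ball around $\mu_i$ that contains at least $\alpha n$ means.

### 4.1 Upper Bound

**Theorem 4.1.** *Let $m\ge2$, $\alpha_0\in(0,1/2]$ and $n\ge(d/\alpha_0)^C$. There is a polynomial-time estimator such that, for every user $i$ and every $\alpha\in[\alpha_0,1/2]$,*
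$$\mathbb E\|\hat\mu_i-\mu_i\|^2=O\left(\min\left\{\frac{\eta^2d}{m},\ \kappa(\alpha)^2\Big(r_i(\alpha)^2+\frac{\eta^2\log(1/\alpha)}m\Big)\right\}\right).$$

Appendix F contains the proof. To compare with clustering, define
$$\mathrm{OPT}_k=\min_{c_1,\dots,c_k}\frac1n\sum_{i=1}^n\min_l\|\mu_i-c_l\|^2.$$

**Corollary 4.2.** *Let $k\ge2$, $m\ge4$ and $n\ge(kd)^C$. There is a polynomial-time estimator with*
$$\frac1n\sum_{i=1}^n\mathbb E\|\hat\mu_i-\mu_i\|^2=O\Big(\mathrm{OPT}_k+\frac{\eta^2\log k}m\Big).$$
*The same holds for every $m\ge1$ with known covariances. For $m\in\{2,3\}$ and unknown covariances, it holds with an extra factor $O(\log^{2\gamma}(kd))$.*

*Proof.* Take $\alpha_0=1/(2kd)$. In an optimal clustering, let cluster $l$ have mass $\pi_l$ and mean squared distance $v_l$ to its center. Clusters with $\pi_l<1/(kd)$ have total mass at most $1/d$, so they contribute $O(\eta^2/m)$.

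In any other cluster, at least half of the means lie within $\sqrt{2v_l}$ of $c_l$. Its users therefore have $r_i(\pi_l/2)\le\|\mu_i-c_l\|+\sqrt{2v_l}$. Apply Theorem 4.1 with $\alpha=\pi_l/2$, and use $\sum_l\pi_lv_l=\mathrm{OPT}_k$ and $\sum_l\pi_l\log(2/\pi_l)\le\log(2k)$. For known covariances and $m<4$, first split a sample as in Corollary 3.2. ∎

### 4.2 Lower Bound

A standard application of Fano's inequality shows that the noise term is optimal. So for $m\ge4$, neither the unknown covariances nor the restriction to polynomial time increases it by more than a constant factor.

**Theorem 4.3.** *Let $4\le k\le2^d$, and let every user have $m$ samples with covariance $\eta^2I$. For every $n$ and every estimator, there are means with $\mathrm{OPT}_k=0$ for which*
$$\frac1n\sum_{i=1}^n\mathbb E\|\hat\mu_i-\mu_i\|^2\ge\frac{\eta^2\log k}{512\,m}.$$

*Proof.* Let $\Delta^2=\eta^2\log(k)/(8m)$. By a volume argument, a ball of radius $\Delta$ contains $k$ points at pairwise distance at least $\Delta/2$. Draw the means independently and uniformly from these points. Other users' data are then independent of user $i$.

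The KL divergence between any two possible laws of user $i$'s data is at most $2m\Delta^2/\eta^2=(\log k)/4$. By Fano's inequality, every guess of $\mu_i$ is wrong with probability at least $1-1/4-\log2/\log k\ge1/4$. Rounding $\hat\mu_i$ to the nearest of the $k$ points shows that its expected squared error is at least $(\Delta/4)^2/4$. ∎

## A Proof of Lemma 3.3

For $z\in\mathbb C^d$, let $N_z$ be the $(d+1)\times(d+1)$ matrix whose first column is $(0,z)/R$ and whose other columns vanish. Then $J_R(w+z)=J_R(w)(I+N_z)$, so
$$L(w+z)=L(w)(I+N_z)^{\otimes p}.$$

(a) This identity gives $\|L(w+z)\|\le e^{p\|z\|/R}\|L(w)\|$. Summing squares over the blocks gives $\|h(w+z)\|\le e^{T\|z\|}\|h(w)\|$. Exchanging the two points completes the proof.

(b) The degree-$q$ part of $L(\nu+\zeta)$ is a sum of $\binom pq$ terms. Each contracts $q$ slots of $L(\nu)$ with $(0,\zeta)/R$. By (3) and the triangle inequality, its $L^2$ norm is at most
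$$\binom pq\sqrt{q!}\,(R\sqrt t)^{-q}\|L(\nu)\|\le\frac{(T/\sqrt t)^q}{\sqrt{q!}}\|L(\nu)\|.$$
Summing squares over the blocks gives the first claim. Different degrees are orthogonal, so $\mathbb E\|h(\nu+\zeta)\|^2\le e^{T^2/t}\|h(\nu)\|^2$, and $T^2/t\le4t$.

(c) By (a), $X$ is a $(T/\sqrt{2t})$-Lipschitz function of the standard Gaussian vector $(g,g')$. Apply (4).

(d) Let $v=h(\nu)/\|h(\nu)\|$, which is real. For fixed $\zeta$, the polynomial $\lambda\mapsto v^{\mathsf T}h(\nu+\lambda\zeta)$ equals $\|h(\nu)\|$ at zero. Its modulus is at most $\|h(\nu+\lambda\zeta)\|$. Jensen's formula therefore gives
$$\frac1{2\pi}\int_0^{2\pi}\log\|h(\nu+e^{\mathrm i\theta}\zeta)\|\,d\theta\ge\log\|h(\nu)\|.$$
By rotation invariance, $\mathbb EX\ge\log\|h(\nu)\|$. The upper bound now follows from (c) with $q=-2$. The lower bound follows from (b) and $\mathbb E\varphi(\nu+\zeta)\ge1/\mathbb E\|h(\nu+\zeta)\|^2$. ∎

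## B Proof of Lemma 3.4

Let $M=\mathbb E[\varphi(\nu)F(\nu)F(\nu)^{\mathsf T}]$, and let $\hat M$ be the average of $N$ copies of $Y$. By Chebyshev's inequality, $\|\hat M-\mathbb EY\|_{\rm op}\le\epsilon$ with probability at least $1-\delta'$ whenever
$$N\ge\mathbb E\|Y\|^2/(\epsilon^2\delta').\tag{10}$$

**Plain steps.** Let $\tilde M=\mathbb EY\succeq0$. By (8), both $\|Y\|$ and $\mathrm{tr}\,Y$ are at most $D$. Condition on the indices of the pair. For real $v$, identity (2), Cauchy–Schwarz and Lemma 3.3(b) give
$$(v^{\mathsf T}F(\nu))^2\le\mathbb E\big[\varphi(w)|v^{\mathsf T}F(w)|^2\big]\ \mathbb E\|h(w)\|^2\le\frac{e^{4t}}{\varphi(\nu)}\,\mathbb E[v^{\mathsf T}Yv].$$
Multiplying by $\varphi(\nu)$ and averaging over the indices shows $M\preceq e^{4t}\tilde M$. Take $\epsilon=1$ in (10). Lemma 2.1 gives $v^{\mathsf T}\tilde Mv\le4$ for unit $v$ with $Pv=0$, as required.

**Cross steps.** We show below that, with $\mathrm{poly}(D/\delta')$ pairs and probability at least $1-\delta'$, there is a matrix $\tilde M$ satisfying
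$$e^{-4t}M\preceq\tilde M\preceq e^{4t}M,\qquad\|\hat M-\tilde M\|_{\rm op}\le D^{-3/20}.\tag{11}$$
This suffices. By (7) and $\|h\|\ge1$, we have $\mathrm{tr}M\le D^{3/5}$. Lemma 2.1 then gives $v^{\mathsf T}Mv\le3e^{8t}D^{-3/20}$. This is at most $D^{-1/10}$ because $D^{1/20}\ge e^{120t}$.

*Four samples.* Take $\tilde M=\mathbb EY$. Given the indices, $w$ and $w'$ are independent. By (2), the conditional mean of $Y$ is $\mathbb E[\varphi(w')]\,F(\nu)F(\nu)^{\mathsf T}$. Lemma 3.3(d) gives the first part of (11).

By (7), $\|Y\|\le D^{6/5}\|h(w)\|^2/\|h(w')\|^2$. The logarithms of the two norms have the same conditional mean. Lemma 3.3(c) with $q=\pm4$ thus gives $\mathbb E\|Y\|^2\le D^{12/5}e^{32t}\le D^3$. Now apply (10).

*Two samples.* Take $\tilde M=M$. By (7), $\|Y\|\le2D^{6/5}$, so it remains to bound the bias. Condition on the indices and define the event
$$\mathcal E=\Big\{\sum_{q\ge1}\|h_q(\zeta)\|\le\|h(\nu)\|/10\Big\}.$$

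We first show that $\Pr[\mathcal E^c]\le D^{-2}$. Every block now in $h$ is a cross block of some level $j\le j_0$ and width $E>D_0$. Moreover $D\le E^2$, since either $D\le D_0^2$, or the algorithm is still at level $1$ and $D\le E$. Set $\rho=2\log D\le4\log E$. The slope of the block, multiplied by $\sqrt{\rho/t}$, is at most
$$4j_0E^{-1/(40j_0)}\sqrt{\frac{\log E}{t}}\le4t\sqrt K\,e^{-Kt/(40j_0)}\le\frac1{30}.$$
The first inequality holds because $\sqrt x\,e^{-x/(40j_0)}$ decreases for $x\ge20j_0$, and $\log E\ge Kt\ge20j_0$. The second follows from the definition of $j_0$.

By Lemma 3.3(b) and (5), the $L^\rho$ norm of $\|h_q(\zeta)\|$ is at most $30^{-q}\|h(\nu)\|$. Summing over $q\ge1$ and applying Markov's inequality gives
$$\Pr[\mathcal E^c]\le(10/29)^\rho\le e^{-\rho}=D^{-2}.$$

On $\mathcal E$, we have $\|h(\nu+\lambda\zeta)-h(\nu)\|\le\|h(\nu)\|/10$ for every complex $\lambda$ with $|\lambda|\le1$. Since $h(\nu)$ is real,
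$$|Q(\nu+\lambda\zeta)|\ge0.79\|h(\nu)\|^2\ge\tfrac12\|h(\nu+\lambda\zeta)\|^2 .$$
Thus the truncation in $Y$ is inactive throughout this disc. Also, the function $F(\nu+\lambda\zeta)F(\nu+\lambda\zeta)^{\mathsf T}/Q(\nu+\lambda\zeta)$ is holomorphic in $\lambda$ on a neighborhood of the disc. Its average over $|\lambda|=1$ equals its value at zero, which is $\varphi(\nu)F(\nu)F(\nu)^{\mathsf T}$.

Both $\mathcal E$ and the law of $\zeta$ are invariant under $\zeta\mapsto e^{\mathrm i\theta}\zeta$. Therefore
$$\mathbb E[Y\mathbf 1_{\mathcal E}]=\Pr[\mathcal E]\ \varphi(\nu)F(\nu)F(\nu)^{\mathsf T}.$$
Averaging over the indices gives $\|\mathbb EY-M\|\le3D^{6/5}D^{-2}\le D^{-3/20}/2$. Applying (10) with $\epsilon=D^{-3/20}/2$ proves (11). ∎

## C Proof of Lemma 3.5

Consecutive cross steps within a level have widths $D>D'>D_0$ with $D\ge(D')^{4/3}$. Hence $D^{-1/20}\le(D')^{-1/20}/2$. Summing over the cross steps of any one level gives
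$$\sum D^{-1/20}\le2D_0^{-1/20}\le e^{-100t}.\tag{12}$$
By (7), the cross blocks together contribute at most $1$ to $\|h(0)\|^2$. There are at most $2Kt^2+2$ plain blocks. So $\|h(0)\|^2\le2Kt^2+4\le e^t$.

By a union bound, the conclusion of Lemma 3.4 holds at every step with probability at least $1-\delta/4$. Appending blocks only decreases the weight, so these conclusions also hold with the final $\varphi$. Write $\|f\|_\varphi^2=\mathbb E[\varphi(\nu)f(\nu)^2]$.

Fix a unit vector $u$ and define $f_j(\nu)=F_j(u)^{\mathsf T}F_j(\nu)$. The errors introduced at the successive levels are
$$\varepsilon_1=u^{\mathsf T}\nu-f_1,\qquad\varepsilon_j=f_{j-1}f_1-f_j\quad(j\ge2).$$
A compression subtracts $v^{\mathsf T}F(\nu)$ from $F(u)^{\mathsf T}F(\nu)$, where $v=(I-P^{\mathsf T}P)F(u)$. This vector satisfies $Pv=0$ and $\|v\|\le1$. The function $\varepsilon_j$ is the sum of these terms over level $j$. Lemma 3.4 and (12) therefore give
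$$\|\varepsilon_j\|_\varphi\le\begin{cases}e^{-100t}&\text{if }j\le j_0,\\ 4Kt\,e^{2t}\le e^{3t}&\text{if }j>j_0.\end{cases}$$
The plain block of $F_t$ also ensures $\|f_t\|_\varphi\le\sqrt{D_0}$.

Unrolling the recursion gives $f_1^t=f_t+\sum_{j=2}^t\varepsilon_jf_1^{t-j}$. Where $|f_1|\ge B$, divide this identity by $f_1^{t-1}$ to bound $|f_1|$. Elsewhere, $|u^{\mathsf T}\nu|\le B+|\varepsilon_1|$. In both cases,
$$(|u^{\mathsf T}\nu|-B)_+\le B^{1-t}|f_t|+\sum_{j=1}^tB^{1-j}|\varepsilon_j|.$$
Each term on the right has $\|\cdot\|_\varphi$ norm at most $e^{-27t}$. For the first term, use $B\ge e^K$. For the terms with $j>j_0$, use (6). The sum has norm at most $(t+1)e^{-27t}\le e^{-20t}$, which proves (9). ∎

## D Proof of Lemma 3.6

Let $\mathcal A$ be the set of users whose means lie within $1/2$ of $c$. The anchor belongs to $\mathcal A$ with probability at least $\alpha$, and we condition on this event. Let $\mathbb E_b$ average over a random user $b$ and its samples, with the anchor and its samples fixed. Define
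$$W=\varphi(w_b-w_a),\qquad Z=\mathbb E_bW,\qquad\psi=\varphi(\mu_b-c).$$
By Lemma 3.3(a),
$$e^{-2t}\psi\le\varphi(\mu_b-\mu_a)\le e^{2t}\psi\quad\text{for all }a\in\mathcal A.\tag{13}$$

**A good anchor.** For $a,b\in\mathcal A$, we have $\|h(\nu)\|^2\le e^{4t}\|h(0)\|^2\le e^{5t}$. Lemma 3.3(b) then bounds the mean of $1/W$, given these indices, by $e^{9t}$.

For $a\in\mathcal A$ and any $b$, the mean of $W^2/\psi$ given the indices is at most $e^{6t}$. This follows from $W\le1$, Lemma 3.3(d) and (13).

By Markov's inequality, with probability at least $1/2$ the anchor satisfies both
$$\mathbb E_b[1/W\mid b\in\mathcal A]\le4e^{9t}\qquad\text{and}\qquad\mathbb E_b[W^2/\psi]\le4e^{6t}.$$
Fix such an anchor. By Jensen's inequality, $Z\ge\alpha e^{-9t}/4\ge e^{-11t}$.

**The weighted mean.** For a unit vector $u$, let $g_u=(|u^{\mathsf T}(\mu_b-c)|-B-\frac12)_+$. Restrict (9) to pairs whose first user is in $\mathcal A$ and apply (13). This gives
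$$\mathbb E_b[\psi g_u^2]\le e^{2t}e^{-40t}/\alpha\le e^{-37t}.$$
By Cauchy–Schwarz, simultaneously for all $u$,
$$\mathbb E_b[Wg_u]\le\big(\mathbb E_b[\psi g_u^2]\ \mathbb E_b[W^2/\psi]\big)^{1/2}\le e^{-15t}\le Z.$$

Let $z=\mathrm{Re}\,w_b-\mu_b$. Given the index $b$, the variable $u^{\mathsf T}z$ is a centered Gaussian of variance at most $1/(4t)$. Hence
$$\mathbb E_b\big[W(|u^{\mathsf T}z|-3)_+\big]\le\int_3^\infty2e^{-2tx^2}dx\le e^{-18t}\le Z.$$
We also have $|u^{\mathsf T}(\mathrm{Re}\,w_b-c)|\le B+\frac72+g_u+(|u^{\mathsf T}z|-3)_+$. Multiply by $W$, take expectations and maximize over $u$ to obtain
$$\big\|\mathbb E_b[W\,\mathrm{Re}\,w_b]/Z-c\big\|\le B+\tfrac{11}2.$$

**Sampling error.** The vector $\hat c-\mathrm{Re}\,w_a$ is the ratio of the sample means of $W\,\mathrm{Re}(w_b-w_a)$ and $W$. The first variable has norm at most $\sqrt d$, because $h$ contains the plain block of $I_d$. The second is at most $1$.

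If both sample means have error at most $\epsilon\le Z/2$, their ratio has error at most $4\sqrt d\,\epsilon/Z^2$. Take $\epsilon=e^{-22t}/(8\sqrt d)$. With $\mathrm{poly}(d/\alpha)$ users, Chebyshev's inequality makes the error of the ratio at most $1/2$ with probability at least $2/3$. The trial thus succeeds with probability at least $\alpha\cdot\frac12\cdot\frac23$. ∎

## E Proof of Theorem 3.1

Learn the filter and run $N_0=\lceil24\alpha^{-1}\log(4/\alpha\delta)\rceil$ independent trials. Put $B'=B+6$. While some remaining output has at least $\alpha N_0/6$ remaining outputs within distance $2B'$, add it to the list and delete those outputs. The list has at most $6/\alpha$ points.

Call a closed ball of radius $1/2$ *heavy* if it contains at least $\alpha n$ means. Fix a maximal family of disjoint heavy balls, which has at most $1/\alpha$ members. Suppose that (9) holds. By Lemma 3.6, a Chernoff bound and a union bound, with probability at least $1-\delta/4$ every center in the family has at least $\alpha N_0/6$ outputs within distance $B'$.

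The deletion procedure cannot stop while all the outputs near such a center remain. So one of them is deleted, and some list point is within $3B'$ of that center. Every heavy ball meets a member of the family. Its center is therefore within $3B'+1$ of the list. Undoing the normalization gives error $O(B(r+\sigma\sqrt t))$, as claimed.

Finally, the algorithm uses a predetermined number $N=\mathrm{poly}(d/\alpha\delta)$ of random users. To run it on the given data, draw $N$ independent uniform indices. Unless an index repeats, this can be coupled exactly with the experiment that uses fresh samples. A repeat has probability at most $N^2/n\le\delta/4$ when $C$ is large enough. ∎

## F Proof of Theorem 4.1

**The estimator.** Run Theorem 3.1 with mass $2^{-s}$, radius $\sigma2^\ell$ and $\delta=(\alpha_0/d)^4$, for all integers $1\le s\le\lceil\log_2(1/\alpha_0)\rceil$ and $0\le\ell\le\lceil\log_2d\rceil$. Give each point $c$ from run $(s,\ell)$ the penalty $\lambda(c)=2(s+\ell)$. That run has at most $6\cdot2^s$ outputs, so $\sum_ce^{-\lambda(c)}=O(1)$.

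For user $i$, let $\tilde c$ minimize $\|x_{i1}-c\|^2+16\sigma^2\lambda(c)$ over all outputs. Let $\hat\mu_i$ be the projection of $\tilde c$ onto the ball of radius $3\sigma\sqrt d$ around $x_{i1}$.

**Rare events.** Write $z=x_{i1}-\mu_i$. We always have $\|\hat\mu_i-\mu_i\|\le\|z\|+3\sigma\sqrt d$, whose fourth moment is $O(\sigma^4d^2)$. This proves the bound $O(\eta^2d/m)$.

Consider three events: some run reads user $i$, some run fails, or $\|z\|>3\sigma\sqrt d$. For large $C$, each has probability $O(d^{-2})$. By Cauchy–Schwarz, they contribute $O(\sigma^2)$ to the risk. Outside the third event, projection does not increase the error. So it suffices to bound the error of $\tilde c$, conditioned on successful runs that do not read user $i$. Under this conditioning, $z$ is still $N(0,\Sigma_i)$.

**Selection.** We use the usual penalized least squares argument. Fix an output $c_0$. Let $g_c=z^{\mathsf T}(c-c_0)/(\sigma\|c-c_0\|)$, with $g_c=0$ if $c=c_0$. Each $g_c$ is a centered Gaussian of variance at most $1$. By the choice of $\tilde c$,
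$$\|\tilde c-\mu_i\|^2+16\sigma^2\lambda(\tilde c)\le\|c_0-\mu_i\|^2+16\sigma^2\lambda(c_0)+2\sigma g_{\tilde c}\|\tilde c-c_0\|.$$
The last term is at most $\frac12\|\tilde c-\mu_i\|^2+\frac12\|c_0-\mu_i\|^2+4\sigma^2g_{\tilde c}^2$. Moreover,
$$\mathbb E\max_c\big(g_c^2/4-\lambda(c)\big)\le\sum_c\mathbb Ee^{g_c^2/4-\lambda(c)}\le\sqrt2\sum_ce^{-\lambda(c)}=O(1).$$
Rearranging gives
$$\mathbb E\|\tilde c-\mu_i\|^2\le3\|c_0-\mu_i\|^2+32\sigma^2\lambda(c_0)+O(\sigma^2).\tag{14}$$

Now fix $\alpha\in[\alpha_0,1/2]$. If $r_i(\alpha)\ge\sigma\sqrt d$, the bound $O(\sigma^2d)$ suffices. Otherwise take $s=\lceil\log_2(1/\alpha)\rceil$ and the least $\ell\ge0$ with $\sigma2^\ell\ge r_i(\alpha)$. Then $\sigma2^\ell\le\sigma+2r_i(\alpha)$. Run $(s,\ell)$ supplies a point $c_0$ with
$$\|c_0-\mu_i\|=O\Big(\kappa(\alpha)\big(r_i(\alpha)+\sigma\sqrt{\log(1/\alpha)}\big)\Big).$$
Its penalty satisfies $\sigma^2\lambda(c_0)\le2\sigma^2s+2(\sigma2^\ell)^2=O(r_i(\alpha)^2+\sigma^2\log(1/\alpha))$. Substituting both bounds into (14) proves the theorem. ∎
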